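# An exact, uniformly ergodic Markov kernel for smooth log-Sobolev targets with stationary cost $\tilde O(d^{1/4})$. Application to pointwise sampling and stochastic optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of stochastic approximation driven by Markov chain Monte Carlo asks for kernels that preserve the target exactly and are geometrically ergodic. In high dimension these requirements are considered too costly, which is the main reason for using unadjusted schemes. We show that both can be met, with ergodicity in a very strong form, at a cost that grows like $d^{1/4}$.

Let $\mu\propto e^{-U}$ on $\mathbb R^d$ satisfy a log-Sobolev inequality. Suppose that $U$ has a bounded Hessian and that a point with small gradient is known. No convexity is assumed. We construct a kernel $P$ with $\mu P=\mu$ and $|P^n(x,B)-\mu(B)|\le 2^{-n}\mu(B)$ for every point $x$ and every Borel set $B$. At stationarity, one transition uses $\tilde O(d^{1/4})$ evaluations of $U$ and $\nabla U$ in expectation, up to a polynomial in the condition number.

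As a consequence, $\tilde O(d^{1/4}\log(2/\varepsilon))$ expected evaluations produce, without a warm start, a sample whose density is within a factor $1\pm\varepsilon$ of $\mu$ on the whole space. This is the type of guarantee needed for pure differential privacy. All bounds count queries, with computation between queries unrestricted.

## 1 Introduction

Maximum marginal likelihood estimation is usually carried out by stochastic approximation (SA), with gradients estimated by Markov chain Monte Carlo (MCMC) [1]. De Bortoli, Durmus, Pereyra and Vidal [13] identified two reasons why the theory of this method scales badly with the latent dimension $d$. It needs kernels that preserve the posterior exactly, and it needs them to be geometrically ergodic with uniform constants. Their SOUL algorithm obtains the second property by giving up the first. This leaves open how much it costs to keep both.

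The known answers have a large dependence on $d$. The Metropolis-adjusted Langevin algorithm mixes in $\tilde O(d^{1/2})$ steps from a warm start on well-conditioned log-concave targets [12]. However, it can stick on sets of exponentially small mass, and its worst-case relaxation time is nearly linear in $d$ [22]. The proximal sampler with a standard rejection step is exact, with relaxation time of order $d$ [23, 9]. The bouncy particle sampler can be simulated exactly, with a warm-start query bound linear in $d$ [25].

Much smaller bounds are known when an error is allowed: $\tilde O(d^{1/3})$ in [8], $\tilde O(d^{1/4})$ in [6, 32], $\tilde O(d^{1/5})$ in [7], and $d^{o(1)}$ at fixed accuracy in [28, 17]. These results control total variation or a Rényi divergence of finite order. They give neither exact invariance nor a relative error bound on all events.

A relative error bound on all events is known as sampling in infinity distance. It is what one needs to implement the exponential mechanism with pure differential privacy. The general conversions from total variation [26, 24] require an accuracy exponentially small in $d$, and each factor $\log(1/\varepsilon)$ in a query bound then costs a factor $d$. Related results include [21] for convex bodies and [30] for exact sampling of Lipschitz tilts of a Gaussian. Even for strongly log-concave targets, we know of no published bound below $d^{1/2}$, either for infinity distance or for an exact kernel with a constant spectral gap.

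We obtain both with exponent $1/4$, for all smooth targets satisfying a log-Sobolev inequality. The ballistic motion that we use is that of the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [6], which builds on [3, 4]. Its implementation in [6] truncates a jump rate and is therefore inexact. Our contribution consists of three further steps.

1. A cheap random test kills some trajectories, so that truncation never creates excess mass anywhere.
2. Run over a sequence of scales, the killed kernel is hypercontractive. Its density therefore becomes at most $1.1$ times that of the target, from every starting point. The proof uses only conditional means and needs no coupling of the jumps.
3. The mass lost by killing can be sampled exactly with polynomially many queries, although it is very small. Restarting from it restores invariance and removes the sets on which the chain could stick.

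Section 2 presents the method. Section 3 states the results and their applications. The proofs are in Appendix A. The paper is theoretical: the logarithmic factors are large, and we make no claim about practical performance.

## 2 The tested half-turn method

### 2.1 Setting

Let $\mu\propto e^{-U}$ have log-Sobolev constant at most $\kappa$, in units where $\|\nabla^2U\|\le1$. A query at $x$ returns $U(x)$ and $\nabla U(x)$. For $\xi\in\mathbb R^d$ and $t\le1/2$, let
$$\mu_{\xi,t}(dx)\propto \exp\{-U(x)-|x-\xi|^2/(2t)\}\,dx .$$
This is the law of $X\sim\mu$ given $X+\sqrt t\,Z=\xi$, where $Z$ is standard Gaussian. It is $1/(2t)$-strongly log-concave.

The parameters of the method are
$$\lambda=A\log d,\quad t_j=2^{-j}\lambda^{-8},\quad n=\lceil d^{1/4}\rceil,\quad \alpha=\frac{\pi}{4n},\quad R=C_0\sqrt d,\quad N=\lceil\lambda^{10}\rceil ,$$
where $A$ and $C_0$ are large powers of $2\kappa$. Let $J$ be the first index with $t_J\le 1/d$.

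### 2.2 A tested half-turn

The basic move approximately reflects $x$ through a centre $b$, and targets $\mu_{b,s}$. Let $\chi$ be the odd function equal to $u$ on $[0,\lambda]$, to $2\lambda-u$ on $[\lambda,2\lambda]$, and to $0$ beyond.

Bisect $[0,\pi]$ repeatedly until the length lies in $(1/(2d),1/d]$. We call all the intervals obtained *dyadic*, and their endpoints *grid points*. Given a function $F$, a dyadic interval $[u,v]$ is *flagged* if
$$|F(v)-F(u)|>\lambda(v-u)\qquad\text{or}\qquad \max(|F'(u)|,|F'(v)|)>\lambda/2 .$$

**Algorithm 1** (half-turn from $x$, with centre $b$ and variance $s$).

1. Draw independent standard Gaussian vectors $W$ and $p_0$. Set
$$g=\nabla U(b+\sqrt s\,W)+\frac{W}{\sqrt{sd}},\qquad b'=b-sg,\qquad z_0=\frac{x-b'}{\sqrt s},$$
and $r(z)=U(b'+\sqrt s\,z)-\sqrt s\langle g,z\rangle$.
2. Kill the run unless it is *admissible*, meaning that $|b|\le R$, $\sqrt d/2\le|W|\le2\sqrt d$ and $|z_0|^2+|p_0|^2\le16d$.
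3. For $\tau\in[0,\pi]$, follow $\dot z=p$, $\dot p=-z$. At rate $\chi(\langle p,\nabla r(z)\rangle)_+$, reflect $p$ in the hyperplane orthogonal to $\nabla r(z)$. Simulate these reflections by thinning a Poisson process of rate $\lambda$.
4. Put $F(\tau)=r(z_\tau)$. Kill the run if there were more than $\lambda^2$ reflections, or if $[0,\pi]$ is flagged.
5. Inspect each dyadic interval $I$ independently with probability $1-e^{-5\lambda|I|}$. Kill the run if an inspected interval is flagged. Otherwise return $b'+\sqrt s\,z_\pi$.

A reflection changes only the sign of $F'$, so $|F'|$ is defined at all times. From any input, the expected number of queries is $O(\lambda^2)$. The term $W/\sqrt{sd}$ keeps $|\nabla r|$ bounded below, and makes a reflection have little effect in any fixed direction.

### 2.3 A cycle through the scales

**Algorithm 2** (cycle from $X_0$).

1. Draw $\xi_0\sim \mathrm N(X_0,t_0I)$.
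2. For $j=0,\dots,J-1$:
   - Kill the run if $|\xi_j|>R$.
   - Put $h=t_j\tan^2\alpha$, $s=t_j\sin^2\alpha$, $x_0=X_j$ and $y_0=x_0+\sqrt h\,G_j$.
   - For $k=0,\dots,n-1$, obtain $x_{k+1}$ by a half-turn from $x_k$ with centre $b_k=\xi_j+\cos^2\!\alpha\,(y_k-\xi_j)$ and variance $s$. Then set $y_{k+1}=2x_{k+1}-y_k$.
   - Set $X_{j+1}=x_n$, $\zeta_j=X_{j+1}+\sqrt{t_j}\,Z_j$ and $\xi_{j+1}=(\xi_j+\zeta_j)/2$.
3. Kill the run if $|\xi_J|>R$. Otherwise return $X'\sim\mu_{\xi_J,t_J}$, drawn by rejection as in Lemma 6(c).

Here $G_j$ and $Z_j$ are fresh standard Gaussian vectors. Let $K(x,B)$ be the probability that a cycle from $x$ survives and ends in $B$, and put $\bar K=K^N$.

### 2.4 Restarts

We shall prove that $\mu\bar K\le\mu$. Set $\eta=d^{-7}$, and let $\varrho$ be the probability measure proportional to $\mu-(1-\eta)\mu\bar K$.

**Algorithm 3** (kernel $P_1$). With probability $1-\eta$, run $N$ cycles and return the result if they all survive. In every other case, return an exact draw from $\varrho$.

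The draw from $\varrho$ is constructed in Appendix A. It is expensive, but rarely needed. The final kernel $P$ consists of $O(\log d)$ steps of $P_1$. Restoring invariance by regeneration is in the spirit of [31].

## 3 Theoretical analysis

### 3.1 Notations and convention

We write $\mu_t=\mu*\mathrm N(0,tI)$, and $m_t(\xi)$ for the mean of $\mu_{\xi,t}$. Total variation distance is the supremum of the difference over Borel sets. For a probability measure $Q$ and a sub-probability measure $\mathbf P$, set $\mathrm{KL}(Q|\mathbf P)=\mathbb E_Q\log(dQ/d\mathbf P)$. Gibbs' inequality states that $\mathbb E_Q\phi\le \mathrm{KL}(Q|\mathbf P)+\log\mathbf P(e^\phi)$.

The letters $C$ and $1/c$ stand for positive quantities bounded by universal powers of $2\kappa$. They do not depend on $U$, $d$ or $A$, and may change from line to line. The notation $O(\cdot)$ hides universal constants.

We first take $A$ to be a large power of $2\kappa$. We then assume that $d$ exceeds a still larger power, so that in particular $d\ge\lambda^{100}$. This is no restriction. One can append independent standard Gaussian coordinates before each transition and drop them afterwards, at the price of a power of $2\kappa$ in the query bounds.

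Algorithms work with real numbers, and only queries are counted.

### 3.2 Main results

**A1.** $U\in C^2(\mathbb R^d)$, $-I\preceq\nabla^2U\preceq I$ and $|\nabla U(0)|\le1$.

**A2.** For a known $\kappa\ge1$ and all smooth $\phi$, $\ \mathrm{Ent}_\mu(\phi^2)\le2\kappa\,\mu(|\nabla\phi|^2)$.

After translation and rescaling, these assumptions cover strongly log-concave targets with condition number $\kappa$. With another value of $\kappa$, they also cover bounded perturbations with bounded Hessian.

**Theorem 1** (Exact and uniformly ergodic kernel). *Assume A1 and A2. There are a universal constant $a_0$ and an algorithm, depending only on $d$ and $\kappa$, whose transition kernel $P$ has the following properties.*

*(a) $\mu P=\mu$.*

*(b) For all $x\in\mathbb R^d$, all Borel sets $B$ and all $\ell\ge1$,*
$$|P^\ell(x,B)-\mu(B)|\le2^{-\ell}\mu(B).$$

*(c) A transition from $x\sim\mu$ makes at most $(2\kappa)^{a_0}d^{1/4}\log^{14}(2d)$ queries in expectation. From any fixed $x$, it makes at most $(2\kappa d)^{a_0}$ queries in expectation.*

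By (b), $\|\delta_xP^\ell-\mu\|_V\le2^{-\ell}\mu(V)$ for every weight function $V$. Thus the ergodicity and bias conditions H1(ii)–(iii) of [13] hold with rate $1/2$ and zero bias, for any $V$ that is integrable under $\mu$.

**Theorem 2** (Pointwise sampling). *Assume A1 and A2, and let $\varepsilon\in(0,1)$. There is an algorithm, needing no initial sample, whose output law $\hat\mu$ satisfies*
$$(1-\varepsilon)\mu(B)\le\hat\mu(B)\le(1+\varepsilon)\mu(B)\qquad\text{for all Borel sets }B .$$
*It makes at most $(2\kappa)^{a_0}d^{1/4}\log^{14}(2d)\log(2/\varepsilon)$ queries in expectation.*

The proofs are postponed to Appendix A.5. They rest on two properties of $\bar K$.

Call a finite measure $\beta$ *$\epsilon$-simulable* if some procedure, with $O(d^6)$ expected queries, either fails or returns a point, and returns a point of $B$ with probability exactly $\beta(B)/\epsilon$. The number $\epsilon$ must be known, but the mass of $\beta$ need not be.

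**Proposition 3** (The lost mass). *Assume A1 and A2. Then $\mu K\le\mu$, and $\mu-\mu\bar K$ is $d^{-10}$-simulable. From any point, a run of $\bar K$ makes $O(\lambda^{13}d^{1/4})$ queries in expectation.*

The proof is postponed to Appendix A.3.

**Proposition 4** (Uniform domination). *Assume A1 and A2. Then $\bar K(x,\cdot)\le1.1\,\mu$ for every $x\in\mathbb R^d$.*

The proof is postponed to Appendix A.4.

Two limits of these results should be noted. The $d^{1/4}$ cost in Theorem 1 applies to initial laws bounded by a constant multiple of $\mu$, and not to every starting point. Also, Theorem 2 does not cover $\varepsilon=0$.

### 3.3 Application to stochastic optimisation and private sampling

Consider the setting of [13, Section 4.2]. A convex function $f$ is to be minimised on a compact convex set $\Theta$ of diameter $M$, and $\nabla f(\theta)=\mu_\theta(H_\theta)$. For marginal likelihood estimation, $\mu_\theta$ is the posterior of the latent variable.

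**Corollary 5.** *(a) Suppose that every $\mu_\theta$ satisfies A1 and A2 with the same $\kappa$, and that $\mu_\theta(|H_\theta|^2)\le\sigma^2$. Run $T$ iterations of*
$$\theta_{k+1}=\Pi_\Theta[\theta_k-\delta H_{\theta_k}(X_k)],\qquad \delta=M/(\sigma\sqrt T),$$
*where $X_k$ is produced by Theorem 2 for $\mu_{\theta_k}$ with $\varepsilon=1/(2\sqrt T)$. Then the average $\hat\theta$ of $\theta_0,\dots,\theta_{T-1}$ satisfies $\mathbb Ef(\hat\theta)-\min_\Theta f\le3M\sigma/\sqrt T$.*

*(b) Suppose that potentials $U_D$, indexed by data sets, satisfy A1 and A2 with the same $\kappa$. Suppose also that $\sup|U_D-U_{D'}|\le\varepsilon/4$ for neighbouring data sets, where $\varepsilon\le1$. Then the output of Theorem 2 at accuracy $\varepsilon/5$ is $(\varepsilon,0)$-differentially private.*

*Proof.* (a) Given the past, the gradient estimate has bias at most $\varepsilon\sigma$ and second moment at most $2\sigma^2$. Expanding $|\theta_{k+1}-\theta^\star|^2$ for a minimiser $\theta^\star$ and summing gives the bound $M^2/(2\delta T)+\delta\sigma^2+M\varepsilon\sigma$.

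(b) The ratio of the two output laws is at most $e^{\varepsilon/2}(1+\varepsilon/5)/(1-\varepsilon/5)\le e^\varepsilon$. ∎

Part (a) needs no Lyapunov function and no regularity of the kernels in $\theta$. In part (b), the guarantee concerns the output and not the running time.

## A Postponed proofs

A1 and A2 are assumed throughout, and we normalise $U(0)=0$. We use the following standard facts [2, 29].

- A $1/v$-strongly log-concave law has log-Sobolev constant at most $v$.
- A log-Sobolev constant $v$ implies the Poincaré inequality with constant $v$ and Talagrand's inequality $W_2^2\le2v\,\mathrm{KL}$. It also makes 1-Lipschitz functions sub-Gaussian with variance proxy $v$.
- Convolution with $\mathrm N(0,tI)$ replaces $v$ by $v+t$, both for strong log-concavity and for the log-Sobolev constant.

### A.1 Preliminary estimates

**Lemma 6.** *(a) The density of $\mu$ satisfies $e^{-Cd-|x|^2}\le\mu(x)\le e^{Cd-c|x|^2}$.*

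*(b) Let $C_0\ge4$ be large enough, and let $\Omega$ contain the ball $B(0,\sqrt d)$. From one draw of $\mu(\cdot\,|\,\Omega)$ and two queries, one can produce an output with sub-probability law $e^d\mu(\cdot\cap\{|x|>R/2\})/\mu(\Omega)$.*

*(c) Let $|V-U|\le1$ and $t\le1/d$. Given $v$ with $|v-\xi|+t|\nabla U(v)|\le3$, the law proportional to $e^{-V(x)-|x-\xi|^2/(2t)}$ can be sampled by rejection with $O(1)$ Gaussian proposals in expectation.*

*Proof.* (a) Let $\gamma=\mathrm N(0,I)$. By A2 and A1, $\mathrm{KL}(\gamma|\mu)\le\frac\kappa2\gamma(|\nabla U-x|^2)\le Cd$. Since $|\gamma(U)|\le d/2$, this gives $\log\int e^{-U}\le Cd$. The lower bound then follows from $U(x)\le|x|^2+1$.

Talagrand's inequality gives $\mu(|x|)\le C\sqrt d$, so that $\mu(|x|>C\sqrt d+u)\le e^{-u^2/(2\kappa)}$. A ball of radius $\sqrt d$ has volume at least one, so Taylor's formula and Jensen's inequality give $\mu(B(x,\sqrt d))\ge e^{-d/2}\mu(x)$. The upper bound follows.

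(b) Let $X'\sim\mu(\cdot\,|\,\Omega)$. Independently, draw $X$ from the Gaussian density $\varphi\propto e^{-c|x|^2/2}$, with $c$ as in (a). Let $u\le1$ be the uniform density on $B(0,\sqrt d)$. Return $X$ with probability
$$e^d\,\mathbf 1_{\{|X|>R/2\}}\,u(X')\,e^{U(X')-U(X)}/\varphi(X).$$
By (a), this is at most $e^{Cd-cR^2/8}\le1$. Integrating over $X'$ gives the claim.

(c) In the proposal, replace $V$ by its minorant $U(v)+\langle\nabla U(v),x-v\rangle-|x-v|^2/2-1$. The gap is at most $|x-v|^2+2$, whose mean under the proposal is $O(1)$. ∎

In step 3 of Algorithm 2, part (c) applies with $V=U$ and $v=\xi_J$.

**Lemma 7.** *Let $t\le1$.*

*(a) If $X\sim\mu$ and $\xi=X+\sqrt tZ$, then $\mathbb E\operatorname{Var}(\phi(X)\,|\,\xi)\ge\frac t{\kappa+t}\operatorname{Var}_\mu\phi$.*

*(b) For any law $Q$ of a pair $(X,\xi)$,*
$$\mathrm{KL}(Q_\xi|\mu_t)\le\Big(1-\frac t{4\kappa}\Big)\mathrm{KL}(Q_X|\mu)+2\,\mathbb E_Q\mathrm{KL}(Q_{\xi|X}|\mathrm N(X,tI)).$$

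*Proof.* This is the argument of Gross [16], along the simultaneous heat flow of [9]. By approximation, take $\phi$ bounded between positive constants. Let $\phi_t(\xi)=\mu_{\xi,t}(\phi)$. Both $\mu_t$ and $\phi_t\mu_t$ solve the heat equation, so for fixed $q>1$,
$$\frac d{dt}\mu_t(\phi_t^q)=-\frac{q(q-1)}2\,\mu_t(\phi_t^{q-2}|\nabla\phi_t|^2).$$
The law $\mu_t$ has log-Sobolev constant at most $\kappa+t$. Taking $q=2$ and using the Poincaré inequality proves (a).

For $q=2+t/\kappa$ we have $\dot q=(q-1)/(\kappa+t)$, and hence
$$q^2\mu_t(\phi_t^q)\,\frac d{dt}\log\|\phi_t\|_{L^q(\mu_t)}=\dot q\,\mathrm{Ent}_{\mu_t}(\phi_t^q)-2(q-1)\mu_t(|\nabla\phi_t^{q/2}|^2)\le0 .$$
Thus the pair in (a) satisfies $\mathbb E[\phi(X)\psi(\xi)]\le\|\phi\|_2\|\psi\|_{q'}$, where $q'$ is the conjugate exponent. Apply Gibbs' inequality to $\log(\phi\psi)$, with $\phi^2=dQ_X/d\mu$ and $\psi^{q'}=dQ_\xi/d\mu_t$. Since $q'/2\le1-t/(4\kappa)$, this proves (b). ∎

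### A.2 A slow exact sampler

The next lemma corrects an extremely accurate sampler by exhaustive search on a rare event, as in [18, 15]. That rare branch is the only place where we rely on unrestricted computation.

**Lemma 8.** *One can draw exactly from $\mu$ with $O(d^6)$ queries in expectation.*

*Proof.* Tile $\mathbb R^d$ by cubes of side $d^{-3}$. Let $\Omega$ be the union of the $e^{O(d\log d)}$ cubes that meet $B(0,d^2)$. On each of these cubes, let $V$ be the value of $U$ at the centre, and put $V=U$ outside $\Omega$. Then $|V-U|\le1$. Let $\bar\mu\propto e^{-V}$, and let $p_i$ be the mass of cube $i$ under $\bar\mu(\cdot\,|\,\Omega)$.

Consider the Gibbs sampler that draws $\xi\sim\mathrm N(x,d^{-2}I)$ and then draws $x$ from $\bar\mu$ given $\xi$. It is reversible and positive. By Lemma 7(a) and the bounded density ratio, its spectral gap is at least $cd^{-2}$. Start it from $\mathrm N(0,I/2)$, which is at most $e^{Cd}\bar\mu$. After $d^6$ steps it is within $e^{Cd-cd^4}$ of $\bar\mu$.

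Implement each step by Lemma 6(c), with $v$ the centre of the cube containing $\xi$. Abort if the starting point, a point $\xi$ or a proposal lies outside $\Omega$. By Lemma 6(a), the unaborted chain stays in $B(0,d^2/2)$ except with probability $O(d^6)e^{Cd-cd^4}$. From that ball, $\xi$ and the proposals involve only Gaussian increments with bounded mean and variance. So an abort has probability at most $e^{-cd^4}$.

Let $q_i$ be the probability of ending in cube $i$ without aborting. Then $\sum_i|q_i-p_i|\le e^{-d^3}$. Moreover, $p$ and $q$ are determined by the answers to queries at the centres of the cubes.

Call a cube *inner* if it meets $B(0,d)$. For such a cube, Lemma 6(a) gives $p_i\ge e^{-3d^2}$. Therefore
$$\tilde q_i:=(1-e^{-d^2})\,q_i\mathbf 1_{\{i\text{ inner}\}}\le p_i,\qquad \sum_i\tilde q_i\ge1-e^{-cd^2}.$$
Run the chain. If it ends in an inner cube, keep that cube with probability $1-e^{-d^2}$. If no cube is kept, query all the centres and draw a cube with probability proportional to $p_i-\tilde q_i$. The cube has law exactly $p$, and the exhaustive branch has expected cost $O(1)$.

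A uniform point in the cube has law $\bar\mu(\cdot\,|\,\Omega)$. Rejection with acceptance probability $e^{V-U-1}$ then gives $X'\sim\mu(\cdot\,|\,\Omega)$. With probability $e^d/(1+e^d)$, return $X'$. Otherwise apply Lemma 6(b), and keep its output only if it lies outside $\Omega$. The resulting sub-probability law is proportional to $\mu$ and has mass at least $1/2$. Repeat until success. ∎

### A.3 Proof of Proposition 3

Define the *reference law* $\mathbf R$ by
$$X\sim\mu,\qquad\xi_0=X+\sqrt{t_0}Z^*_{-1},\qquad\zeta_j=X+\sqrt{t_j}Z_j^*,\qquad\xi_{j+1}=(\xi_j+\zeta_j)/2,$$
where the $Z_j^*$ are independent standard Gaussian vectors. At scale $j$, adjoin $y\sim\mathrm N(X,hI)$ and set $b=\xi_j+\cos^2\!\alpha\,(y-\xi_j)$. Let $\mathcal F_j=\sigma(\xi_0,\dots,\xi_j)$. Since $1/s=1/t_j+1/h$, the following hold under $\mathbf R$:

- $X$ has law $\mu_{\xi_j,t_j}$ given $\mathcal F_j$, and law $\mu_{b,s}$ given $\mathcal F_j$ and $y$;
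- $b=X+\sqrt s\,G'$, where $G'$ is standard Gaussian and independent of $X$;
- the map $y\mapsto2X-y$ preserves $\mathbf R$.

Simulability has simple closure properties. An $\epsilon$-simulable measure is $\epsilon'$-simulable for all $\epsilon'\ge\epsilon$. A sum of $\epsilon_i$-simulable measures is $(\sum\epsilon_i)$-simulable. One may also restrict to an event that can be checked, or multiply by the success probability of a coin that can be flipped. A union of events is handled by assigning each point to the first event that contains it, as in [20].

By Lemmas 6(b) and 8, the restriction of $\mathbf R$ to $\{|X|>R/2\}$ is $e^{-d}$-simulable. If $G$ is a standard Gaussian vector independent of $X$, then the restriction to $\{|G|\notin[\sqrt d/2,2\sqrt d]\}$ is $2e^{-d/4}$-simulable, by drawing $G$ conditioned on this event.

**Lemma 9.** *Let $H$ be the kernel of a half-turn at any of the scales. Then $\mu_{b,s}H\le\mu_{b,s}$ for every $b$. The difference, taken jointly with $(\xi_j,y)$ distributed as under $\mathbf R$, is $d^{-11}$-simulable.*

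*Proof.* Fix $b$ and $W$, and let $x\sim\mu_{b,s}$. Then $(z_0,p_0)$ has density
$$\nu(z,p)\propto\exp\{-r(z)-|z|^2/2-|p|^2/2\}.$$
The dynamics conserve $|z|^2+|p|^2$, so admissibility is constant along a path. On an admissible path, $|g|\le C\sqrt d+2/\sqrt s$. Since $s\le t_j/\sqrt d$, A1 gives
$$|\nabla r(z)+W/\sqrt d|\le s(|z|+|W|)+s^{3/2}|g|\le Ct_j\le\tfrac14 .$$
Between reflections, $F''=\langle p,\nabla^2r\,p\rangle-\langle z,\nabla r\rangle$ and $\|\nabla^2r\|\le s$. Hence
$$\tfrac14\le|\nabla r|\le3,\qquad|F''|\le28\sqrt d. \tag{1}$$
Thus $|F'|$ is $28\sqrt d$-Lipschitz on all of $[0,\pi]$. If it is at most $\lambda/2$ at a grid point, then it is at most $\lambda$ up to the neighbouring grid points.

*Step 1: reversal.* We compute the ratio of forward and backward path densities, as is done in [11] for Metropolis corrections. A path $\omega$ is specified by $(z_0,p_0)$ and its reflection times $\tau_i$. Before any killing, its density is
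$$\mathsf m(\omega)=\nu(z_0,p_0)\prod_i\chi(F'(\tau_i-))_+\;\exp\Big\{-\int_0^\pi\chi(F')_+\Big\}.$$
Let $\omega^*_\tau=(z_{\pi-\tau},-p_{\pi-\tau})$. Rotations and reflections preserve volume, so $\omega\mapsto\omega^*$ has unit Jacobian. Because $F'(\tau_i+)=-F'(\tau_i-)$, the product is the same for $\omega$ and $\omega^*$. As $\chi$ is odd,
$$\frac{\mathsf m(\omega)}{\mathsf m(\omega^*)}=e^{E(\omega)},\qquad E(\omega)=\int_0^\pi\{F'-\chi(F')\}. \tag{2}$$
The same identity holds on any interval $[0,\tau]$.

Let $T(\omega)$ be the probability that $\omega$ survives. It is invariant under reversal. By (2), the output $z_\pi$ has the same sub-probability law as $z_0$ under $S(\omega)\mathsf m(d\omega)$, where $S=e^{-E}T$.

*Step 2: $S\le1$.* Suppose that $T>0$, and let $L$ be the total length of the flagged dyadic intervals. Then $T=e^{-5\lambda L}$ and $[0,\pi]$ is not flagged. Descend the dyadic tree, stopping at any interval that has a flagged child or is of the finest size. The stopping intervals are unflagged and partition $[0,\pi]$.

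On a finest stopping interval, $|F'|\le\lambda$, so it contributes nothing to $E$. Any other stopping interval $I$ satisfies $|\int_IF'|\le\lambda|I|$ and $|\int_I\chi(F')|\le\lambda|I|$, and it has a flagged child of length $|I|/2$. Hence
$$|E|\le4\lambda L,\qquad S\le e^{-\lambda L}\le1. \tag{3}$$
This proves $\mu_{b,s}H\le\mu_{b,s}$. The difference is the law of the starting point under $(1-S)\mathsf m$.

*Step 3: where $S<1$.* If a path is admissible, has at most $\lambda^2$ reflections, and has $|F'|\le\lambda/2$ at all grid points, then $S=1$. Every other path belongs to exactly one of the following classes. We show that the restriction of $\mathsf m$ to each class is simulable, with $b$ and $W$ now random as under $\mathbf R$.

(i) *Inadmissible paths.* We have $z_0=-G'+\sqrt s\,g$. If $|X|\le R/2$ and $|G'|,|W|,|p_0|$ all lie in $[\sqrt d/2,2\sqrt d]$, then $|b|\le R$ and $|z_0|\le3\sqrt d$, so the path is admissible. This class is therefore $7e^{-d/4}$-simulable.

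(ii) *Admissible paths with more than $\lambda^2$ reflections.* Condition the Poisson process to have more than $\lambda^2$ points, simulate the path, and check membership. This class is $e^{-\lambda^2}$-simulable.

(iii) *The remaining paths, split by the first grid point $\tau$ with $|F'(\tau)|>\lambda/2$.* If $\tau>0$, then $|F'|\le\lambda$ on $[0,\tau]$. By (2), that segment has the same density as its reversal. We may therefore draw the state at time $\tau$ from $\nu$, run the dynamics backwards to time $0$ and forwards to time $\pi$, and check membership.

By (1), the state at time $\tau$ must satisfy $|\langle p,\nabla r\rangle|>\lambda|\nabla r|/6$. Given all the variables except $p$, this is a Gaussian event whose probability is known and is at most $2e^{-\lambda^2/72}$. Draw the other variables using Lemma 8, and draw $p$ conditioned on this event. There are at most $7d$ grid points, so this class is $14de^{-\lambda^2/72}$-simulable.

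*Step 4: a coin of probability $S$.* In classes (i) and (ii), $S=0$. In class (iii), $T$ can be computed with $O(d)$ queries. Some finest interval is flagged, so (3) gives $S\le e^{-1/d}$. By (1), $O(d^2)$ queries give a step function $\psi$ with $0\le\psi-\chi(F')\le1/(\pi d)$. Write
$$S=\Big[T\exp\Big\{F(0)-F(\pi)+\int_0^\pi\psi\Big\}\Big]\cdot\exp\Big\{-\int_0^\pi(\psi-\chi(F'))\Big\}.$$
The bracket is a known number, and it is at most $Se^{1/d}\le1$. The second factor is the probability that a Poisson process of intensity $\psi-\chi(F')$ is empty, which can be decided by thinning.

Thus $(1-S)\mathsf m$ is simulable. The parameters in (i)–(iii) sum to less than $d^{-11}$. ∎

*Proof of Proposition 3.* Each step of Algorithm 2 either maps the reference law to the next reference law, or loses some mass. The steps that lose mass are the half-turns and the checks on $|\xi_j|$. We regard the last check and the final draw as a single step.

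By induction, if $X_0\sim\mu$, then at every stage
$$\text{the surviving law of the current point, }\xi_0,\dots,\xi_j\text{ and }y\text{ is at most the reference law.} \tag{4}$$
In particular, $\mu K\le\mu$.

The event $\{|\xi_j|>R\}$ forces $|X|>R/2$ or $|\xi_j-X|>2\sqrt{t_jd}$, so the loss at a check is $d^{-11}$-simulable. By telescoping, $\mu-\mu\bar K$ is the sum, over all steps, of the loss at that step propagated through the later steps. There are $O(NJn)\le d$ such terms. Each step costs $O(\lambda^2)$ expected queries from any state, and $J=O(\log d)$. The two remaining claims follow. ∎

### A.4 Proof of Proposition 4

As in stochastic localisation [14, 10], we control relative entropy by conditional means. We need a version that tolerates a change in the law of the observation noise. Its proof is a variant of the HWI argument of [29].

**Lemma 10.** *Let $\nu$ be $1/(2t)$-strongly log-concave, and let $\nu_t=\nu*\mathrm N(0,tI)$. Let $m(\zeta)$ be the posterior mean for the prior $\nu$ and an observation $\zeta$ with noise $\mathrm N(0,tI)$. For any law $Q$ of a pair $(X,\zeta)$ with finite second moments,*
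$$\mathrm{KL}(Q_\zeta|\nu_t)\le6\,\mathbb E_Q\mathrm{KL}(Q_{\zeta|X}|\mathrm N(X,tI))+\frac3t\,\mathbb E_Q\big|\mathbb E_Q[X|\zeta]-m(\zeta)\big|^2 .$$

*Proof.* Let $k$ be the first expectation on the right, which we may assume finite. Write $\nu_t=e^{-\Phi}$. Then $\nabla\Phi(\zeta)=(\zeta-m(\zeta))/t$ and $\nabla^2\Phi\succeq I/(3t)$.

Let $\zeta\mapsto\zeta+D$ be the Brenier map from $Q_\zeta$ to $\nu_t$, and put $\zeta'=\zeta+D/6$. Denote differential entropy by $\mathsf h$. It is concave along displacement interpolations [27]. Also, $\zeta'$ is a function of $\zeta$, so $I(X;\zeta')\le I(X;\zeta)$. Therefore
$$\frac{\mathsf h(\nu_t)-\mathsf h(\zeta)}6\le\mathsf h(\zeta')-\mathsf h(\zeta)\le\mathsf h(\zeta'|X)-\mathsf h(\zeta|X)\le k+\frac{\mathbb E|\zeta'-X|^2-\mathbb E|\zeta-X|^2}{2t}.$$
The last inequality is $\mathbb E\,\mathrm{KL}(Q_{\zeta'|X}|\mathrm N(X,tI))\ge0$.

Now $\mathrm{KL}(Q_\zeta|\nu_t)=\mathsf h(\nu_t)-\mathsf h(\zeta)+\mathbb E[\Phi(\zeta)-\Phi(\zeta+D)]$. Strong convexity of $\Phi$ gives
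$$\mathrm{KL}(Q_\zeta|\nu_t)\le6k+\frac1t\mathbb E\langle D,m(\zeta)-X\rangle-\frac1{12t}\mathbb E|D|^2 .$$
Condition on $\zeta$ and maximise over $D$. ∎

Let $\mathbf P$ be the law of all the variables of one cycle started from $X_0\sim\mu$, restricted to survival. Fix any probability measure $Q$ with $\mathcal H:=\mathrm{KL}(Q|\mathbf P)<\infty$. Define
$$\mathsf e_j=X_{j+1}-m_{t_j}(\xi_j)-\sqrt{t_j}\,G_j .$$
This vector can have a large norm. The next lemma shows that its conditional mean under $Q$ is small.

**Lemma 11.** *For $j<J$, $\quad t_j^{-1}\,\mathbb E_Q\big|\mathbb E_Q[\mathsf e_j|\mathcal F_j]\big|^2\le C\lambda^6(t_j^2+d^{-1/2})(\mathcal H+\lambda)$.*

*Proof.* Write $t=t_j$, $\xi=\xi_j$ and $\bar g=\mu_{\xi,t}(\nabla U)$. Integration by parts gives $m_t(\xi)=\xi-t\bar g$. Note that $t/(16\sqrt d)\le s\le t/\sqrt d$.

*Step 1: a linear recursion.* Put $\epsilon_k=x_{k+1}+x_k-2b_k$ and $\hat x_k=x_k-\xi$. Algorithm 2 gives
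$$\hat x_1=\cos(2\alpha)\hat x_0+\sqrt t\sin(2\alpha)G_j+\epsilon_0,\qquad\hat x_{k+1}-2\cos(2\alpha)\hat x_k+\hat x_{k-1}=\epsilon_k+\epsilon_{k-1}.$$
Since $2n\alpha=\pi/2$, the solution is
$$\hat x_n=\sqrt t\,G_j+\sum_{k<n}w_k\epsilon_k,\qquad w_k=\frac{\sin((2n-2k-1)\alpha)}{\sin\alpha}\ge0,\qquad 2s\sum_{k<n}w_k=t .$$
Hence
$$\mathsf e_j=\sum_{k<n}w_k(\epsilon_k+2s\bar g). \tag{5}$$

*Step 2: one half-turn.* Drop the index $k$, and write $x(\tau)=b'+\sqrt s\,z_\tau$. Let $\Delta p_i$ be the jump of $p$ at time $\tau_i$. Then
$$\epsilon=-2sg+\sqrt s\sum_i\sin(\pi-\tau_i)\Delta p_i,\qquad\Delta p_i=-\frac{2F'(\tau_i-)}{|\nabla r(z_{\tau_i})|^2}\,\sqrt s\,\{\nabla U(x(\tau_i))-g\}.$$
On a surviving path there are at most $\lambda^2$ jumps. At each of them, $|F'|\le2\lambda$ and $|\nabla r|\ge1/4$. So for any unit vector $u$,
$$|\langle u,\epsilon+2s\bar g\rangle|\le C\lambda^3s\Big(|\langle u,g-\bar g\rangle|+\sup_\tau|\langle u,\nabla U(x(\tau))-\bar g\rangle|\Big). \tag{6}$$

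Set $\tilde x(\tau)=b+(x-b)\cos\tau+\sqrt s\,p_0\sin\tau$. Since $|\Delta p_i|\le16\lambda$,
$$|x(\tau)-\tilde x(\tau)|\le2s|g|+16\lambda^3\sqrt s\le C\sqrt t .$$
Also, $x(\tau)$ moves by less than $\sqrt t$ between neighbouring grid points.

Let $Y$ be the maximum of $|\langle u,g-\bar g\rangle|$ and $|\langle u,\nabla U(\tilde x(\tau))-\bar g\rangle|$ over the $n$ half-turns and all grid points $\tau$. It is a maximum of at most $d^2$ variables. By (5) and (6),
$$|\langle u,\mathsf e_j\rangle|\le C\lambda^3t\,(Y+\sqrt t). \tag{7}$$

*Step 3: tails of $Y$.* Let $u$ be $\mathcal F_j$-measurable. Each variable in $Y$ depends only on $\mathcal F_j$, on the pair $(x,y)$ entering a half-turn, and on the fresh vectors $W$ and $p_0$. By (4), we may bound its exponential moments under the reference law, given $\mathcal F_j$ and with $|\xi|\le R$.

We first bound the means. The mode of $\mu_{\xi,t}$ has norm at most $C\sqrt d$, so $\mu_{\xi,t}(|\nabla U|^2)\le Cd$. The Gaussian Talagrand and log-Sobolev inequalities give
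$$W_2^2(\mu_{b,s},\mathrm N(b,sI))\le s^2\mu_{b,s}(|\nabla U|^2).$$
If $x$ had law $\mathrm N(b,sI)$ given $y$, then so would $\tilde x(\tau)$. Averaging over $y$, the laws of $\tilde x(\tau)$ and $x$ are thus within $Cs\sqrt d\le Ct$ in $W_1$. Hence $|\mathbb E\nabla U(\tilde x(\tau))-\bar g|\le Ct$. The same bound holds for $\mathbb Eg=\mathbb E\nabla U(\tilde x(\pi/2))$.

Next, $\tilde x(\tau)$ and $b+\sqrt sW$ are affine functions, with bounded coefficients, of the independent vectors $x$, $y-x$, $\sqrt s\,p_0$ and $\sqrt s\,W$. All these vectors are $1/(2t)$-strongly log-concave. The term $\langle u,W\rangle/\sqrt{sd}$ has variance at most $16/(t\sqrt d)$.

So each variable in $Y$ is the absolute value of a sub-Gaussian variable, with mean at most $Ct$ in absolute value and variance proxy $Cv$, where $v=t+1/(t\sqrt d)$. It follows that $\mathbf P(e^{Y^2/(Cv)})\le2d^2$. Gibbs' inequality then gives $\mathbb E_QY^2\le Cv(\mathcal H+\lambda)$.

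Finally, take $u$ in the direction of $\mathbb E_Q[\mathsf e_j|\mathcal F_j]$, and use (7) and Jensen's inequality. ∎

Let $H_0=\mathrm{KL}(Q_{X_0}|\mu)$ and $H_1=\mathrm{KL}(Q_{X'}|\mu)$.

**Lemma 12.** *There is $a=ct_0\in(0,1)$, independent of $Q$, such that $H_0+H_1\le(2-a)\mathcal H+a/100$.*

*Proof.* We apply the chain rule in both directions.

*Forwards.* The quantity $\mathcal H-H_0$ is the sum of the conditional relative entropies of the successive draws in the cycle. A law at relative entropy $k$ from the standard Gaussian has a mean of squared norm at most $2k$. By Jensen's inequality,
$$\sum_{j<J}\mathbb E_Q\Big[\big|\mathbb E_Q[G_j|\mathcal F_j]\big|^2+\big|\mathbb E_Q[Z_j|\mathcal F_j]\big|^2\Big]\le2(\mathcal H-H_0). \tag{8}$$
The last draw gives, by convexity of relative entropy,
$$k_J:=\mathbb E_Q\mathrm{KL}(Q_{X'|\mathcal F_J}|\mu_{\xi_J,t_J})\le\mathcal H-H_0. \tag{9}$$
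The first draw gives, by Lemma 7(b),
$$\mathrm{KL}(Q_{\xi_0}|\mu_{t_0})\le\Big(1-\frac{t_0}{4\kappa}\Big)H_0+2(\mathcal H-H_0). \tag{10}$$

*Backwards.* Let $\mathcal H'$ be the relative entropy of $Q_{(X',\xi_0,\dots,\xi_J)}$ with respect to $\mathbf R$. By (4), $H_1\le\mathcal H'\le\mathcal H$. Put
$$k_j^*=\mathbb E_Q\mathrm{KL}(Q_{\zeta_j|X',\mathcal F_j}|\mathrm N(X',t_jI)),\qquad Z_j^*=(\zeta_j-X')/\sqrt{t_j}.$$
Expanding $\mathcal H'$ with $X'$ as the first variable gives
$$\sum_{j<J}k_j^*\le\mathcal H-H_1,\qquad\mathbb E_Q\big|\mathbb E_Q[Z_j^*|\mathcal F_j]\big|^2\le2k_j^*. \tag{11}$$

*Combining the two.* Let $\Gamma=2\mathcal H-H_0-H_1$ and $\Delta_j=\mathbb E_Q[X'|\mathcal F_j]-m_{t_j}(\xi_j)$. For $j<J$, comparing the two expressions of $\zeta_j$ gives
$$\Delta_j=\mathbb E_Q\big[\mathsf e_j+\sqrt{t_j}(G_j+Z_j-Z_j^*)\,\big|\,\mathcal F_j\big].$$
For $j=J$, Talagrand's inequality gives $\mathbb E_Q|\Delta_J|^2\le4t_Jk_J$. Moreover,
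$$\lambda^6\sum_{j<J}(t_j^2+d^{-1/2})\le C\lambda^6t_0^2=C\lambda^{-2}t_0 .$$
Lemma 11, together with (8), (9) and (11), therefore yields
$$\sum_{j\le J}t_j^{-1}\mathbb E_Q|\Delta_j|^2\le C\Gamma+C\lambda^{-2}t_0(\mathcal H+\lambda).$$

Now expand $\mathcal H'$ with $X'$ as the last variable. Apply Lemma 10 to $(X',\zeta_j)$ given $\mathcal F_j$, with $\nu=\mu_{\xi_j,t_j}$. The posterior mean in that lemma is $m_{t_{j+1}}(\xi_{j+1})$, and second moments are finite because $\mathcal H'$ is. With (10), we obtain
$$
\begin{aligned}
H_1\le\mathcal H'&\le\mathrm{KL}(Q_{\xi_0}|\mu_{t_0})+\sum_{j<J}\Big(6k_j^*+\frac3{t_j}\mathbb E_Q|\Delta_{j+1}|^2\Big)+k_J\\
&\le\Big(1-\frac{t_0}{4\kappa}\Big)\mathcal H+C\Gamma+C\lambda^{-2}t_0(\mathcal H+\lambda).
\end{aligned}
$$
We also have $H_1\ge\mathcal H-\Gamma$. For $A$ large, it follows that $\Gamma\ge ct_0\mathcal H-Ct_0/\lambda$, and that the last term is at most $ct_0/100$. ∎

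*Proof of Proposition 4.* We first dualise Lemma 12, as in [5]. Let $p=2-a$, and let $\phi,\psi$ be bounded between positive constants. Take $Q\propto\phi(X_0)\psi(X')\mathbf P$. Gibbs' inequality gives
$$\log\mu(\phi K\psi)=\mathbb E_Q\log\phi+\mathbb E_Q\log\psi-\mathcal H\le\log(\|\phi\|_p\|\psi\|_p)+\frac{H_0+H_1}p-\mathcal H .$$
Let $L$ be either $K$ or its adjoint in $L^2(\mu)$. By Lemma 12, $\|L\|_{p\to p/(1-a)}\le e^{a/100}$. Since $K1\le1$ and $\mu K\le\mu$, the operator $L$ is also a contraction on $L^1(\mu)$ and on $L^\infty(\mu)$.

We need one crude bound. Given the past, $\xi_J$ is Gaussian with variance at least $1/(4d)$, so its density is at most $d^{d/2}$. By Lemma 6(a), $\mu_{t_J}\ge e^{-Cd}$ on $B(0,R)$. Since the last draw is exact, $K(x,\cdot)\le e^{d^2}\mu$ for every $x$. Thus $\|L\|_{1\to\infty}\le e^{d^2}$.

Riesz–Thorin interpolation with the $L^\infty$ bound gives, for $q\ge2$,
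$$\|L\|_{q\to q/(1-a)}\le e^{a/(50q)},\qquad\|L\|_{q\to\infty}\le e^{d^2/q}.$$
Starting from $q=2$, apply the first bound $k=\lceil3a^{-1}\log d\rceil\le C\lambda^9$ times. The exponents sum to at most $1/100$, and $q$ reaches $2d^3$. The second bound then gives $\|L^{k+1}\|_{2\to\infty}\le e^{1/50}$. By duality,
$$\|K^{2k+2}\|_{1\to\infty}\le e^{1/25}<1.1 .$$
Finally, $K(x,\cdot)\ll\mu$ for every $x$, and $N\ge2k+3$. Hence $\bar K(x,\cdot)\le1.1\mu$ for every $x$. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\beta=\mu-\mu\bar K$, so that $\varrho\propto\eta\mu+(1-\eta)\beta$. To draw from $\varrho$, choose between two procedures with odds $\eta:(1-\eta)d^{-10}$. The first is Lemma 8, and the second is the simulator of $\beta$ from Proposition 3. Repeat until a point is returned. The result has law exactly $\varrho$ and costs $O(d^6)$ expected queries. Moreover,
$$\varrho\le\mu/\eta,\qquad\|\varrho-\mu\|_{\rm TV}\le d^{-3}.$$

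(a) From $\mu$, the probability of a restart equals the mass of $\mu-(1-\eta)\mu\bar K$. Hence $\mu P_1=\mu$.

(b) Fix $x$ and put $w=(1-\eta)\bar K(x,\mathbb R^d)$. By Proposition 4,
$$P_1(x,B)-\mu(B)\le\min\{w,1.1\mu(B)\}-w\mu(B)+d^{-3}\le w-\frac{w^2}{1.1}+d^{-3}\le\frac13 .$$
So any two rows of $P_1$ are within $2/3$ in total variation, and $\|P_1^i(x,\cdot)-\mu\|_{\rm TV}\le(2/3)^i$. Since $0\le P_1(z,B)\le2d^7\mu(B)$ for all $z$,
$$|P_1^{i+1}(x,B)-\mu(B)|\le(2/3)^i\,2d^7\mu(B).$$
Take $P=P_1^{i+1}$, with $i=O(\log d)$ chosen so that the right-hand side is at most $\mu(B)/2$. The bound for $P^\ell$ follows by induction from
$$P^{\ell+1}(x,B)-\mu(B)=\int\{P(x,dz)-\mu(dz)\}\{P^\ell(z,B)-\mu(B)\}.$$

(c) From any point, a step of $P_1$ costs $O(d^6)$ expected queries. From $\mu$, a restart has probability at most $d^{-7}+d^{-10}$, so a step costs $O(\lambda^{13}d^{1/4})$. By (a), every step within $P$ then starts from $\mu$. ∎

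*Proof of Theorem 2.* We use the main result of [7]. Suppose that $\|\nabla^2U\|\le1$, that A2 holds, and that a point with $|\nabla U|\le\sqrt{d/\kappa}$ is given. Then one can sample within total variation $\delta$ of $\mu$ using
$$O\big(\kappa\{d+\log(\kappa d/\delta)\}^{1/5}\log^{13/2}(\kappa d/\delta)\big)$$
gradient queries in expectation. We need only $\delta=1/4$, and the origin qualifies because $d\ge\kappa$.

Draw such a sample and run $\bar K$ from it. By Proposition 3, the run survives with probability at least $3/4-d^{-10}\ge0.7$. Repeat until a run survives. By Proposition 4, the result has law at most $(1.1/0.7)\mu\le2\mu$.

Now apply $P$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times. Theorem 1(b) gives the pointwise bound. Each of these transitions starts from a law at most $2\mu$, so its expected cost is at most twice the stationary cost in Theorem 1(c). ∎
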